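# Limits on the Value of Past Timestamps for Minimax Phase Synchronization in IEEE 1588

Claude

*Autonomous unpublished manuscript*

**Abstract.** An IEEE 1588 slave that does not know the fixed path delay can try to learn it from $B$ past blocks of timestamps. Guruswamy, Blum, Kishore and Bordogna derived the minimax phase offset estimator for this setting. In their simulations, 5 to 20 past blocks were almost as good as knowing the delay. We determine how far this observation can be turned into a guarantee. For log-concave queuing delay densities, the excess mean squared error (MSE) over the known-delay case is at most $1/(B+1)$ times the minimax MSE with no past blocks. For histogram densities on $[0,L]$ with peak-to-average ratio at most $\kappa$, where $\kappa\ge100$, the worst-case excess is $L^2\min\{1,\sqrt{\kappa/B}\}$, up to constants and a factor $\log^{3/2}B$. This holds for each fixed block length when the number of bins is a sufficiently large polynomial in $B$. For unrestricted densities there is no uniform rate. Given any $B$ and any block length of at least two, there is symmetric traffic for which knowing the delay removes almost all of the error, while $B$ past blocks remove almost none.

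## I. Introduction

In the IEEE 1588 protocol, a slave clock estimates its phase offset from the timestamps of packets exchanged with a master. These timestamps are also affected by a fixed path delay and by random queuing delays. The fixed delay usually changes much more slowly than the offset. Old timestamps therefore remain informative about the delay after they have ceased to be informative about the offset.

Guruswamy, Blum, Kishore and Bordogna [1] formalized this with three models. The fixed delay is known in the *K-model* and unknown in the *S-model*. The *M-model* adds to the S-model $B$ past blocks, each with its own unknown offset. They obtained the minimax estimator for each model by extending Pitman's estimator [2], and noted that the M-model's minimax MSE lies between the other two. They expected it to converge to that of the K-model, and their simulations came close with $B$ between 5 and 20. Later work treats delay attacks, clock skew and path asymmetries [4]–[6]. To our knowledge, no rate for this convergence has been established.

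The difficulty is not in estimating the fixed delay, for which averaging gives an MSE of order $1/B$. The optimum K-model estimator can depend very sensitively on that delay, so an accurate estimate of it need not suffice.

In this paper we bound the gap between the M-model and the K-model from both sides. Section II expresses the gap as a prediction error. Section III shows that it is $O(1/B)$ for log-concave pdfs, and $O(\sqrt{\kappa/B})$ up to logarithms when one pdf is a histogram with peak-to-average ratio at most $\kappa$. Section IV contains our main result: for each fixed block length and each $\kappa\ge100$, the powers of both $\kappa$ and $B$ in the second bound are optimal. Section V treats unrestricted pdfs and blocks of at least two exchanges. There, an arbitrarily small change of the delay distribution functions can make the K-model error nearly vanish while leaving the S-model and M-model errors nearly unchanged.

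The M-model has incidental parameters in the sense of Neyman and Scott [8]. The finite-sample inequalities of Kagan, Yu, Barron and Madiman [7] show how the error in a *common* location parameter falls when samples are pooled, whereas our target is an incidental parameter. The gap is analogous to regret in empirical Bayes estimation, and we borrow from that subject the strategy of controlling regret by a Hellinger distance [9], [10]. Those works assume Gaussian noise and obtain rates near $1/B$. Our lower bound uses Le Cam's two-point method [12]. The constructions adapt two cryptographic ideas, additive secret sharing and key agreement through anonymity [13], and were also suggested by additive randomized encodings [14], [15]. No result from those cryptographic papers is used.

## II. System Model

We use the model of [1], with the known delay asymmetry already compensated. Block $0$ is the current block, and blocks $1,\dots,B$ are past blocks. Each contains $P$ two-way exchanges,
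$$
y_{b,i,1}=d+\delta_b+w_{b,i,1},\qquad y_{b,i,2}=d-\delta_b+w_{b,i,2},\qquad i=1,\dots,P .
$$
The queuing delays are independent. They have known pdfs $f_1$ (forward) and $f_2$ (reverse), supported in $[0,L]$. The parameters $d,\delta_0,\dots,\delta_B$ are arbitrary real numbers, and the target is $\delta_0$. We consider three minimax MSEs:

1. *K-model:* $\rho_{\rm K}$, when $d$ is known and block $0$ is observed.
2. *S-model:* $\rho_{\rm S}=\rho_0$, when $d$ is unknown and block $0$ is observed.
3. *M-model:* $\rho_B$, when $d$ is unknown and all $B+1$ blocks are observed.

**Definition 1 (Multiblock gap).** The *multiblock gap* is $\Gamma_B=\rho_B-\rho_{\rm K}$.

An estimator is *shift invariant* if its error, as a function of the queuing delays, does not depend on the unknown parameters. In each of the three models, the minimax MSE over all estimators equals the least MSE of a shift invariant estimator ([1, Theorem 1]; see also [3]).

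It is convenient to reflect the reverse direction. Put $n=2P$. Within one block, set
$$
z_i=w_{i,1},\quad z_{P+i}=L-w_{i,2},\quad y_i=y_{i,1},\quad y_{P+i}=L-y_{i,2}.
$$
Define
$$
U=\tfrac12(z_1+z_n),\qquad \mathbf r=(z_i-z_n)_{i<n},\qquad \mathbf a=(\underbrace{1,\dots,1}_{P},0,\dots,0).
$$
Observing the block is equivalent to observing
$$
\tfrac12(y_1+y_n)=\delta+U\qquad\text{and}\qquad \mathbf x=(y_i-y_n)_{i<n}=\mathbf r+2d\,\mathbf a .
$$
Let $g$ be the pdf of $\mathbf r$, and let $m(\mathbf r)=\mathrm E[U\mid\mathbf r]$, chosen with values in $[0,L]$. Write
$$
g_h(\mathbf r)=g(\mathbf r-h\mathbf a),\qquad m_h(\mathbf r)=m(\mathbf r-h\mathbf a).
$$
Call a function $\phi(\mathbf r_0,\dots,\mathbf r_B)$ *invariant* if it is unchanged when the same multiple of $\mathbf a$ is added to every argument. Total variation distance is denoted by TV. Throughout, $C$ denotes an absolute constant that may change from line to line.

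**Lemma 1.** *The gap satisfies*
$$
\Gamma_B=\min_{\phi\ {\rm invariant}}\mathrm E\big[(m(\mathbf r_0)-\phi(\mathbf r_0,\dots,\mathbf r_B))^2\big].\tag{1}
$$
*For fixed $f_1,f_2,P$, it decreases to zero as $B\to\infty$. For every real $h$,*
$$
\Gamma_B\ge\frac{1-\mathrm{TV}(g^{\otimes B},g_h^{\otimes B})}{4}\int\min(g,g_h)\,(m-m_h)^2 .\tag{2}
$$

Thus the limit expected in [1] always holds, and the question is its speed. The proofs of all lemmas and theorems are in the appendix.

## III. Upper Bounds on the Multiblock Gap

We begin with a class of pdfs for which a few past blocks provably suffice.

**Theorem 1 (Log-concave delays).** *If $f_1$ and $f_2$ are log-concave, then for all $P$ and $B$,*
$$
\Gamma_B\le\frac{\rho_{\rm S}}{B+1}.
$$

For example, 19 past blocks leave a gap of at most 5% of $\rho_{\rm S}$. The proof does not need bounded support. For Gaussian delays with variances $\sigma_1^2$ and $\sigma_2^2$, formula (1) gives
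$$
\Gamma_B=\Big(\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2}\Big)^2\frac{\rho_{\rm S}}{B+1},
$$
so the constant is best possible over all log-concave pdfs.

Measured delay pdfs are histograms, and they need not be log-concave or smooth.

**Definition 2 (Bounded histogram).** A pdf $f$ is a *$(\kappa,N)$-histogram* if it is constant on each bin of a partition of $[0,L]$ into at most $N$ equal bins, and $f\le\kappa/L$.

Without smoothness, a tiny shift $h$ can change $m$ substantially. We show that any such shift also changes $g$, so that past blocks can detect it. Write $u^\sharp(s)=s\,u(s)$. The next lemma quantifies the implication $u*v=0\Rightarrow u^\sharp*v=0$, familiar from Titchmarsh's convolution theorem.

**Lemma 2.** *Let $u\in L^2$ and $v\in L^1$ vanish outside $[-3,3]$. For every $\lambda\ge1$,*
$$
\|u^\sharp*v\|_2\le C\big(\lambda\|u*v\|_2+e^{-\lambda}\|u\|_2\|v\|_1\big).
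$$

Applying this to one timestamp, with the others held fixed, gives a bound that does not depend on $P$. Let $H(h)=\|\sqrt g-\sqrt{g_h}\|_2$.

**Lemma 3.** *If $f_1\le\kappa/L$, then for all $h$ and all $\lambda\ge1$,*
$$
\int g\,(m-m_h)^2\le CL^2\sqrt\kappa\,\big(\lambda H(h)+e^{-\lambda}\big).
$$

**Theorem 2 (Histogram delays).** *Let $f_1$ be a $(\kappa,N)$-histogram and let $f_2$ be any pdf on $[0,L]$. For all $P,B\ge1$,*
$$
\Gamma_B\le CL^2\sqrt{\frac\kappa B}\,\log^{3/2}(2PNB).
$$

The estimator that achieves this bound is simple. It estimates $d$ from the past blocks by maximum likelihood on a grid, and inserts the result into the K-model estimator.

## IV. A Matching Lower Bound

Theorem 2 has the rate $B^{-1/2}$, although only one real parameter is being learned. Our main result shows that no estimator avoids this loss.

**Theorem 3 (Lower bound).** *For every $P\ge1$ there are $c_P,C_P>0$ with the following property. For all $\kappa\ge100$ and $B\ge1$, there are $(\kappa,\,C_PB^{2P+1})$-histograms $f_1,f_2$ for which*
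$$
\Gamma_B\ge c_PL^2\min\Big\{1,\sqrt{\frac\kappa B}\Big\}.
$$

Since $\Gamma_B\le L^2$, Theorems 2 and 3 immediately give the worst-case order of the gap.

**Corollary 1.** *Fix $P$, and let $\Gamma_B^*(\kappa)$ be the supremum of $\Gamma_B$ over pairs of $(\kappa,\,C_PB^{2P+1})$-histograms. There is $C_P'$ such that, for all $\kappa\ge100$ and $B\ge2$,*
$$
c_P\le\frac{\Gamma_B^*(\kappa)}{L^2\min\{1,\sqrt{\kappa/B}\}}\le C_P'\log^{3/2}B .
$$

We outline the construction for $\kappa\le B$. Part of each pdf carries a fine periodic ripple. With probability of order $\gamma$, a block has exactly two explanations, whose offsets differ by a constant fraction of $L$. A particular tiny change of $d$ exchanges the likelihoods of these explanations. This moves the K-model estimate. It does not change the sum of the two likelihoods, which is all that a past block tells us about $d$.

The ripple does not cancel in certain other blocks. In those blocks, quadratic Gauss sums damp it by a factor $\kappa^{-1/2}$, and a background of constant probability masks it. Each past block then contributes a $\chi^2$-divergence of order $\gamma^2/\kappa$. A gap of order $\gamma L^2$ therefore survives until $B$ is of order $\kappa/\gamma^2$.

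## V. Unrestricted Delay Distributions

The constant $c_P$ obtained above decreases rapidly with $P$. For unrestricted pdfs, the next result gives an obstruction at the full scale of the error, however long the blocks are.

**Theorem 4.** *Let $P\ge2$, $B\ge0$ and $\varepsilon>0$, and let $f_1,f_2$ be any pdfs on $[0,L]$. There are pdfs $\tilde f_1,\tilde f_2$ on $[0,L]$, with minimax MSEs $\tilde\rho_{\rm K}$ and $\tilde\rho_b$, such that:*

1. *the distribution functions of $\tilde f_k$ and $f_k$ differ by at most $\varepsilon$ everywhere;*
2. *$|\tilde\rho_b-\rho_b|\le\varepsilon L^2$ for $b=0,\dots,B$;*
3. *$\tilde\rho_{\rm K}\le\varepsilon L^2$;*
4. *$\tilde f_1=\tilde f_2$ whenever $f_1=f_2$.*

**Corollary 2.** *For every $P\ge2$, $B\ge0$ and $\varepsilon>0$, there is a pdf $f_1=f_2$ on $[0,L]$ for which $\rho_{\rm S}>0$ and*
$$
\rho_{\rm K}\le\varepsilon\rho_{\rm S},\qquad \rho_B\ge(1-\varepsilon)\rho_{\rm S}.
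$$

Hence the inequality $\rho_B\le\rho_{\rm S}$ of [1] cannot be strengthened to
$$
\rho_B\le\theta\rho_{\rm S}+M\rho_{\rm K}
$$
for any $\theta<1$ and $M<\infty$ depending only on $P\ge2$ and $B$. This is so even under symmetric traffic. The condition $P\ge2$ is necessary there: if $P=1$ and $f_1=f_2$, exchangeability makes $m$ constant, and $\rho_{\rm K}=\rho_{\rm S}$.

## VI. Conclusions

The M-model always converges to the K-model, at a speed that depends on the class of delay pdfs. The gap is at most $\rho_{\rm S}/(B+1)$ for log-concave pdfs. For fixed $P$ and the histograms of Corollary 1, its worst-case order is $L^2\min\{1,\sqrt{\kappa/B}\}$ up to logarithms. For arbitrary pdfs there is no uniform rate.

Our examples are synthetic and highly oscillatory, and we do not claim that Ethernet queues produce them. They show that using the K-model as a proxy for the M-model requires an assumption on the shape of the pdfs. The exact logarithmic factor and the best dependence on $P$ in Corollary 1 remain open.

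## Appendix

### Proof of Lemma 1

The shift invariant estimators of the M-model are exactly
$$
\tfrac12(y_1+y_n)-\phi(\mathbf x_0,\dots,\mathbf x_B),
$$
where the first term is taken from block $0$ and $\phi$ is invariant. By independence of the blocks, the MSE of such an estimator is
$$
\mathrm E(U_0-\phi)^2=\mathrm E(U-m(\mathbf r))^2+\mathrm E(m(\mathbf r_0)-\phi)^2 .
$$
In the K-model, $\phi$ can be any function of $\mathbf r_0$. Hence the first term on the right is $\rho_{\rm K}$, which proves (1).

The minimizer is $\mathrm E[m(\mathbf r_0)\mid\mathcal I_B]$, where $\mathcal I_B$ is the $\sigma$-field generated by the invariant functions. These $\sigma$-fields increase with $B$. The invariant statistic
$$
\mathbf r_0-\mathbf a\Big(\frac1B\sum_{b=1}^B r_{b,1}-\mathrm E\,r_1\Big)
$$
converges almost surely to $\mathbf r_0$. Martingale convergence therefore gives $\Gamma_B\downarrow0$.

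By invariance of $\phi$, the expectation in (1) is unchanged when $(g,m)$ is replaced by $(g_h,m_h)$. Average the two expressions. Both joint pdfs are at least $\min(g,g_h)\cdot\min(g^{\otimes B},g_h^{\otimes B})$, and
$$
(m-\phi)^2+(m_h-\phi)^2\ge\tfrac12(m-m_h)^2 .
$$
Integrating gives (2). ∎

### Proof of Theorem 1

In one block put $X=w_{1,1}$, $Y=w_{P,2}$ and $V=X+Y$. Let $A$ collect the differences between delays in the same direction. Then $U=(X-Y+L)/2$, and $\mathbf r$ is equivalent to $(A,V)$. Adding $h\mathbf a$ to $\mathbf r$ adds $h$ to $V$ and fixes $A$.

Given $A$, the variables $X$ and $Y$ are independent. Their conditional pdfs are proportional to products of translates of $f_1$ and of $f_2$, so they are log-concave. Efron's theorem [11] states that, for independent log-concave $X,Y$ and a coordinatewise nondecreasing $\psi$, the function $\mathrm E[\psi(X,Y)\mid X+Y=v]$ is nondecreasing in $v$.

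Thus $\mathrm E[X\mid A,V=v]$ and $\mathrm E[Y\mid A,V=v]$ are nondecreasing, and they sum to $v$. It follows that $m(A,\cdot)$ is $\frac12$-Lipschitz on the conditional support of $V$, which is an interval. Extend it by constants outside that interval.

The variables $V_b'=V_b-\mathrm E[V_b\mid A_b]$ are independent and centered. Their variance is
$$
\mathrm E\operatorname{var}(X\mid A)+\mathrm E\operatorname{var}(Y\mid A)=4\,\mathrm E\operatorname{var}(U\mid A)=4\rho_{\rm S}.
$$
The function $\phi=m\big(A_0,\,V_0-\frac1{B+1}\sum_{b=0}^BV_b'\big)$ is invariant. By (1), $\Gamma_B\le\frac14\cdot4\rho_{\rm S}/(B+1)$. ∎

### Proof of Lemma 2

Assume $u,v\ne0$, and let $F,G$ be their Fourier transforms, which are entire. By Plancherel's theorem it suffices to bound $\|F'G\|_2$. For an entire function $F$ and real $\xi$, write $F^*(\xi)=\max_{|\zeta|\le1}|F(\xi+\zeta)|$.

Fix $\xi$ and factor
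$$
F(\xi+\zeta)=F^*(\xi)\,I(\zeta)\,O(\zeta),
$$
where $I$ is the finite Blaschke product formed from the zeros in the open unit disk. Then $O$ has no zeros in that disk. Since $|I|=1$ on the unit circle, the maximum principle gives $|O|\le1$ and
$$
s:=|O(0)|\,\frac{|G(\xi)|}{G^*(\xi)}\le\frac{(FG)^*(\xi)}{F^*(\xi)G^*(\xi)} .
$$
Cauchy's estimate gives $|I'(0)|\le1$. The function $-\log O$ has nonnegative real part, so Carathéodory's inequality gives
$$
|O'(0)|\le2|O(0)|\log(1/|O(0)|).
$$
Using $s\le|O(0)|$ and $s\log(1/s)\le\lambda s+e^{-\lambda}$, we obtain at the point $\xi$
$$
|F'G|\le F^*G^*\big(s+2s\log(1/s)\big)\le3\lambda\,(FG)^*+2e^{-\lambda}F^*G^* .
$$

The support assumption gives $G^*\le e^3\|v\|_1$. By Taylor's formula and Plancherel's theorem,
$$
\|F^*\|_2\le\sum_{k\ge0}\frac{\|F^{(k)}\|_2}{k!}\le e^3\|F\|_2 .
$$
In the same way, $\|(FG)^*\|_2\le e^6\|FG\|_2$. Taking $L^2$ norms in $\xi$ completes the proof. ∎

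### Proof of Lemma 3

Rescale so that $L=1$, and note that $\kappa\ge1$. If $|h|>2$, then $g$ and $g_h$ have disjoint supports. In that case $H(h)=\sqrt2$ and the left side is at most $1$. So assume $|h|\le2$.

Let $\mathbf r'=(r_2,\dots,r_{n-1})$, which is empty if $P=1$, and put $r_n=0$. For fixed $\mathbf r'$, define
$$
\Psi_h(s)=\prod_{i=2}^Pf_1(r_i-s)\prod_{i=P+1}^nf_2(1-r_i+s-h).
$$
This function vanishes outside $[h-1,h]$. Since $U=z_1-r_1/2$, we have, as functions of $r_1$,
$$
g_h=f_1*\Psi_h,\qquad g_hm_h=f_1^\sharp*\Psi_h-\tfrac12(r_1-h)g_h .\tag{3}
$$

Put $M(\mathbf r')=\|\Psi_0\|_1+\|\Psi_h\|_1$. Then $\int M\,d\mathbf r'=2$ and $g+g_h\le\kappa M$. Hence
$$
(g-g_h)^2\le2\kappa M\,(\sqrt g-\sqrt{g_h})^2 .
$$
Apply Lemma 2 with $u=f_1$ and $v=\Psi_0-\Psi_h$. Here $\|f_1\|_2\le\sqrt\kappa$, and $f_1^\sharp*v$ is supported in an interval of length $7$. Therefore
$$
\|f_1^\sharp*v\|_{L^1(dr_1)}\le C\sqrt\kappa\,\Big(\lambda\sqrt M\,\|\sqrt g-\sqrt{g_h}\|_{L^2(dr_1)}+e^{-\lambda}M\Big).
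$$
By the Cauchy–Schwarz inequality, the integral of the right side over $\mathbf r'$ is at most $C\sqrt\kappa(\lambda H(h)+e^{-\lambda})$.

Next, $\|g-g_h\|_1\le2H(h)$, and $|r_1|\le3$ on both supports. Hence $|h|=|\int r_1(g_h-g)|\le6H(h)$. Together with (3), these bounds give
$$
\|gm-g_hm_h\|_1\le C\sqrt\kappa\,(\lambda H(h)+e^{-\lambda}).
$$
Finally, because $m,m_h\in[0,1]$,
$$
g(m-m_h)^2\le g|m-m_h|\le|gm-g_hm_h|+|g-g_h| .
$$
Integrating proves the lemma. ∎

### Proof of Theorem 2

Let $L=1$ and $t=2d$. The histogram satisfies $\|f_1-f_1(\cdot-h)\|_1\le2N|h|$. Since $g_h$ results from shifting the $P$ forward delays by $h$,
$$
H(h)^2\le\|g-g_h\|_1\le2PN|h| .\tag{4}
$$

Put $\tau=1/(PNB^2)$. Let $\hat t$ maximize $\prod_{b=1}^Bg_s(\mathbf x_b)$ over $s\in\tau\mathbb Z$. Only finitely many of these products are nonzero, and we set $\hat t=0$ if all vanish.

First suppose that the true parameter is a grid point $t'$. Then $|\hat t-t'|\le2$ almost surely, which leaves at most $5/\tau$ candidates. Markov's inequality, applied to the square root of the likelihood ratio, gives
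$$
\Pr(\hat t=s)\le\big(1-\tfrac12H(s-t')^2\big)^B\le e^{-BH(s-t')^2/2}.
$$
A union bound and integration of the tail yield
$$
\mathrm E\,H(\hat t-t')^2\le\frac2B\big(1+\log(5/\tau)\big).
$$

For general $t$, choose a grid point $t'$ with $|t-t'|\le\tau$. By (4), the laws of $(\mathbf x_1,\dots,\mathbf x_B)$ under $t$ and $t'$ are within total variation $1/B$. Since $H^2\le2$, the last bound increases by at most $2/B$. Also, $H(\hat t-t)\le H(\hat t-t')+\sqrt2/B$. Hence, uniformly in $t$,
$$
\mathrm E\,H(\hat t-t)\le C\sqrt{\log(2PNB)/B}.
$$

Now use the estimator $\hat\delta_0=\frac12(y_1+y_n)-m_{\hat t}(\mathbf x_0)$. Since $\hat t$ is independent of block $0$, its MSE is
$$
\rho_{\rm K}+\mathrm E\int g\,(m-m_{\hat t-t})^2 .
$$
Lemma 3 with $\lambda=\log(3B)$ completes the proof. ∎

### Proof of Theorem 3

Write $\mathrm e(x)=e^{2\pi\sqrt{-1}\,x}$. Subscripts in $\{1,\dots,n\}$ are read cyclically. We construct the laws of the reflected delays $z_i$ for a convenient value of $L$, and the general case follows by rescaling.

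**Step 1: Parameters.** Let $\mu=\min\{\kappa/100,B\}$. If $[\mu,2\mu]$ contains $n$ distinct odd primes, call them $p_1,\dots,p_n$ and put $q=\mu$. Otherwise put $q=p_1=\dots=p_n=1$. By the prime number theorem, the second case occurs only when $\mu$ is bounded in terms of $P$. In both cases the $p_i$ are odd and pairwise coprime, $q\le p_i\le2q$, and $1\le\mu/q\le C_P$. Set
$$
\gamma=\tfrac12\sqrt{q/B}.
$$

Let $D>n$ be a power of two depending only on $P$, and put $Q=D^{n-1}$. Set $v_1=0$ and $v_{P+1}=1$. Give the remaining $v_i$ the values $D,D^2,\dots,D^{n-2}$ in any order. Define $\omega_i=v_{i+1}-v_i$. Then $\sum_{i\le P}\omega_i=1$ and $\sum_{i\le n}\omega_i=0$. For integers $|\eta_i|\le P$,
$$
\sum_i\eta_i\omega_i\equiv0\pmod Q\quad\Longrightarrow\quad\eta_1=\dots=\eta_n .\tag{5}
$$
Indeed, the sum equals $\sum_{i=2}^n(\eta_{i-1}-\eta_i)v_i$, whose coefficients have modulus less than $D$. Reducing successively modulo $D,D^2,\dots,D^{n-1}$ shows that they all vanish.

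Finally, let $C_0\ge8$ be a sufficiently large absolute integer, and put
$$
\Pi=Q\prod_ip_i,\quad h=\Pi/2,\quad J=C_08^nB,\quad T=J\Pi,\quad \Lambda=3\cdot2^n,\quad L=2TP\Lambda .
$$
Note that $h\equiv Q/2\pmod Q$ and $h\equiv0\pmod{p_i}$.

**Step 2: The pdfs.** A *word* is an element $\beta\in\{0,1\}^n$. Put $\nu(\beta)=0$ for the two constant words, and let $\nu$ number the other words from $1$ to $2^n-2$.

To each *role* $i\in\{1,\dots,n\}$ and each word $\beta$, assign the cell index
$$
c(i,\beta)=\Lambda\cdot((i-1)\bmod P)+3\nu(\beta)+\beta_i .
$$
The associated *window* consists of the $T$ consecutive integers starting at $2Tc(i,\beta)$.

For $j\in\{0,1\}$ and $k\in\mathbb Z$, let
$$
\chi_{i,j}(k)=p_{i+j}\,\mathbb 1[\,p_{i+j}\text{ divides }k\,].
$$
For nonconstant $\beta$, put $\varphi_{i,\beta}=\chi_{i,\beta_i}$. For $\beta=(j,\dots,j)$, put
$$
\varphi_{i,\beta}(k)=\chi_{i,j}(k)\Big[1+\sigma_{i,j}\cos2\pi\Big(\frac{\omega_ik}Q+\frac{k^2}{p_{i+1-j}}\Big)\Big],
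$$
where $\sigma_{1,1}=-1$ and all other $\sigma_{i,j}=1$. Each $\varphi_{i,\beta}$ has period $\Pi$ and takes values in $[0,4q]$. Its mean is $1$, by the Chinese remainder theorem and (5).

Each of the $n$ samples $z_l$ is generated independently as follows.

1. Choose a role $i$ uniformly, from $\{1,\dots,P\}$ if $l\le P$ and from $\{P+1,\dots,n\}$ otherwise.
2. Choose a word $\beta$. Each constant word has probability $\gamma^{1/n}/Z$, and each other word has probability $1/Z$. The normalizer satisfies $2^{n-1}\le Z\le2^n$.
3. Choose an integer $k$ in the window with probability $\varphi_{i,\beta}(k)/T$.
4. Add an independent variable uniform on $[0,\frac12)$.

Within one direction the windows are disjoint. Hence both pdfs satisfy
$$
Lf\le L\cdot\frac{8q}{PZT}\le96q\le\kappa .
$$
They are histograms with $2L$ bins, and $2L\le C_PB^{n+1}$ because $q\le B$.

The fractional parts change each coordinate of $\mathbf r$ by less than $\frac12$. So $\mathbf r$ determines its integer and fractional components, and these are independent. Consequently $g$ factors, and $m$ is the sum of an integer-part term and a fractional-part term. Since $h$ is an integer, the right side of (2) is unchanged when the fractional parts are dropped.

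We drop them from now on. We identify $\mathbf r$ with a class $\mathbf k+\mathbb Z\mathbf 1$ in $\mathbb Z^n$, and append a zero coordinate to $\mathbf a$.

**Step 3: Separating windows from periodic factors.** A *configuration* $\mathsf c$ lists the role and word of all $n$ samples. It determines a box, which is the product of their windows, and a function $\varphi_{\mathsf c}(\mathbf k)$, which is the product of their periodic factors.

A class $\mathbf r$ meets the box in a run of $\ell_{\mathsf c}(\mathbf r)$ consecutive points. Shifting $\mathbf r$ by $h\mathbf a$ changes $\ell_{\mathsf c}$ by at most $h$. Define
$$
W_{\mathsf c}(\mathbf r)=\Pr(\mathsf c)\,T^{-n}\ell_{\mathsf c}(\mathbf r),\qquad
\bar\varphi_{\mathsf c}(\mathbf r)=\frac1\Pi\sum_{s=0}^{\Pi-1}\varphi_{\mathsf c}(\mathbf k+s\mathbf 1).
$$
Let $g_{\mathsf c}(\mathbf r)$ be the joint probability of $\mathsf c$ and $\mathbf r$. By periodicity and nonnegativity,
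$$
|g_{\mathsf c}-W_{\mathsf c}\bar\varphi_{\mathsf c}|\le\Pr(\mathsf c)\,T^{-n}\,\Pi\,\bar\varphi_{\mathsf c}\,\mathbb 1[\ell_{\mathsf c}>0].\tag{6}
$$

Introduce
$$
\bar g(\mathbf r)=\sum_{\mathsf c}W_{\mathsf c}(\mathbf r)\bar\varphi_{\mathsf c}(\mathbf r),\qquad
\bar g'(\mathbf r)=\sum_{\mathsf c}W_{\mathsf c}(\mathbf r)\bar\varphi_{\mathsf c}(\mathbf r-h\mathbf a).
$$
Both are probability mass functions, because every translate of $\varphi_{\mathsf c}$ sums to $T^n$ over the box.

Suppose $\ell_{\mathsf c}(\mathbf r)>0$ or $\ell_{\mathsf c}(\mathbf r+h\mathbf a)>0$. Then $\mathbf r$ has $T$ consecutive points in the concentric box of side $3T$, over which $\varphi_{\mathsf c}$ sums to $(3T)^n$. Hence the sum of $\bar\varphi_{\mathsf c}$ over all such classes is at most $(3T)^n/T$. Combining this with (6) and the bound on the change in $\ell_{\mathsf c}$ gives
$$
\|g-\bar g\|_1\le3^n/J,\qquad\|g_h-\bar g'\|_1\le2\cdot3^n/J .\tag{7}
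$$

**Step 4: The effect of the shift.** Write each cosine in $\varphi_{\mathsf c}$ as two exponentials and expand the product. A term assigns a sign in $\{0,\pm1\}$ to every sample, and the sign is $0$ for samples with nonconstant words. Let $\eta_i$ be the sum of the signs of the samples with role $i$.

By the Chinese remainder theorem, we may average separately over $s$ modulo $Q$ and modulo each $p_j$. By (5), a term survives the average modulo $Q$ only if all $\eta_i$ have a common value $\eta$. Since $\sum_i|\eta_i|\le n$, we have $\eta\in\{0,\pm1\}$.

The shift by $-h\mathbf a$ multiplies such a term by $(-1)^\eta$. Therefore $\bar\varphi_{\mathsf c}$ is unchanged unless all roles are distinct and all words are constant.

Denote these exceptional configurations by $\mathsf A(\pi,\beta)$. Here $\pi$ is the assignment of roles to samples, and the sample with role $i$ has chosen the constant word $(\beta_i,\dots,\beta_i)$. Index the coordinates $k_i$ by role. The surviving terms have all signs $0$, all signs $+1$, or all signs $-1$. Thus $\bar\varphi_{\mathsf A(\pi,\beta)}=\alpha_\beta+\zeta_\beta$, where $\alpha_\beta$ is the average of $\prod_i\chi_{i,\beta_i}(k_i+s)$ and
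$$
\zeta_\beta=2^{1-n}(-1)^{\beta_1}\operatorname{Re}\Big[\mathrm e\Big(\sum_i\frac{\omega_ik_i}Q\Big)\prod_{j=1}^n\Xi_j\Big].
$$
The shift fixes $\alpha_\beta$ and negates $\zeta_\beta$.

The factor $\Xi_j$ is the average modulo $p_j$, which involves only the roles $j-1$ and $j$:
$$
\Xi_j=\begin{cases}
\mathrm e\big((k_j-k_{j-1})^2/p_j\big),&\beta_{j-1}=\beta_j,\\[2pt]
p_j\,\mathbb 1[k_j\equiv k_{j-1}\bmod p_j],&(\beta_{j-1},\beta_j)=(1,0),\\[2pt]
p_j^{-1}\sum_{s\bmod p_j}\mathrm e\big([(k_{j-1}+s)^2+(k_j+s)^2]/p_j\big),&(\beta_{j-1},\beta_j)=(0,1).
\end{cases}
$$
The corresponding factors of $\alpha_\beta$ are $1$, $\Xi_j$ and $1$. In the third case, $\Xi_j$ is a normalized quadratic Gauss sum with leading coefficient $2$ and odd modulus, so $|\Xi_j|=p_j^{-1/2}$.

Every nonconstant cyclic word contains the pair $(0,1)$. Hence
$$
|\zeta_\beta|\le\tfrac12q^{-1/2}\alpha_\beta\qquad\text{for nonconstant }\beta.\tag{8}
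$$
For the two constant words,
$$
\alpha_{\mathbf 0}=\alpha_{\mathbf 1}=1,\qquad
\zeta_{\mathbf 0}=-\zeta_{\mathbf 1}=\zeta:=2^{1-n}\cos2\pi\Big(\sum_i\frac{\omega_ik_i}Q+\sum_j\frac{(k_j-k_{j-1})^2}{p_j}\Big).\tag{9}
$$

**Step 5: The past blocks cannot reliably detect the shift.** By Step 4,
$$
\bar g-\bar g'=2\sum_{\pi,\beta}W_{\mathsf A(\pi,\beta)}\,\zeta_\beta .
$$
The configurations $\mathsf A(\pi,\mathbf 0)$ and $\mathsf A(\pi,\mathbf 1)$ have equal probabilities, and their boxes differ by the translation $2T\mathbf 1$. They therefore have the same weight $W$, and their contributions cancel by (9).

For nonconstant $\beta$, let $\mathsf C(\pi,\beta)$ be the configuration with roles $\pi$ in which every sample chooses the word $\beta$. Its box is that of $\mathsf A(\pi,\beta)$ translated by $6T\nu(\beta)\mathbf 1$. Thus
$$
W_{\mathsf A(\pi,\beta)}=\gamma\,W_{\mathsf C(\pi,\beta)},\qquad\bar\varphi_{\mathsf C(\pi,\beta)}=\alpha_\beta .
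$$
The configurations $\mathsf C(\pi,\beta)$ are distinct, and each contributes a nonnegative term to $\bar g$. So (8) gives the pointwise bound
$$
|\bar g-\bar g'|\le\gamma q^{-1/2}\,\bar g .
$$
It follows that $\chi^2(\bar g'\,\|\,\bar g)\le\gamma^2/q=1/(4B)$. The $B$-fold products are therefore within total variation $\frac12(e^{1/4}-1)^{1/2}<0.27$. By (7),
$$
\mathrm{TV}(g^{\otimes B},g_h^{\otimes B})\le0.27+\frac{3^{n+1}B}{2J}\le\frac12 .\tag{10}
$$

**Step 6: The shift changes the K-model estimate.** Let $\mathsf A_0=\mathsf A(\mathrm{id},\mathbf 0)$ and $\mathsf A_1=\mathsf A(\mathrm{id},\mathbf 1)$. Let $W$ be their common weight, and put
$$
\mathcal R=\{\mathbf r:\ell_{\mathsf A_0}(\mathbf r)\ge T/2\}.
$$

We claim that a class meeting the box of $\mathsf A_0$ meets no box other than those of $\mathsf A_0$ and $\mathsf A_1$. Windows have length $T$ and start at multiples of $2T$, so a class determines the differences between cell indices. In any compatible configuration, sample $l$ thus has cell index $\Lambda((l-1)\bmod P)+u$ for a common integer $u$.

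All cell indices lie in $[0,P\Lambda)$. Taking $l=1$ and $l=P$ gives $0\le u<\Lambda$. Hence sample $l$ has role $l$, and its word $\beta^{(l)}$ satisfies
$$
3\nu(\beta^{(l)})+\beta^{(l)}_l=u .
$$
If $u\ge3$, all samples have chosen the same nonconstant word, and all its bits are equal. This is impossible. So $u\in\{0,1\}$, which proves the claim.

Let $\mathbf r\in\mathcal R$. Both $\mathbf r$ and $\mathbf r-h\mathbf a$ meet the box of $\mathsf A_0$. By (6) and (9), with absolute implied constants,
$$
g_{\mathsf A_0}(\mathbf r)=W(1+\zeta)\big(1+O(1/J)\big),\qquad
g_{\mathsf A_1}(\mathbf r)=W(1-\zeta)\big(1+O(1/J)\big).
$$
At $\mathbf r-h\mathbf a$, the same formulas hold with $\zeta$ negated. In particular, $\min(g,g_h)\ge W$ on $\mathcal R$.

Let $u_0(\mathbf r)$ be the midpoint of the values taken by $U$ on the run in the box of $\mathsf A_0$. For $\mathsf A_1$ the midpoint is $u_0+2T$. The shift changes $u_0$ by $O(\Pi)$. A nonnegative $\Pi$-periodic weight on a run has its mean within $\Pi$ of the midpoint, because this is true for each residue class. Since $T/J=\Pi$, we obtain on $\mathcal R$
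$$
m=u_0+T(1-\zeta)+O(\Pi),\qquad m_h=u_0+T(1+\zeta)+O(\Pi).
$$
Thus $(m-m_h)^2\ge4T^2(\zeta^2-C/J)$ on $\mathcal R$.

Consider the sub-box of $\mathsf A_0$ formed by the lower halves of the windows. All its points belong to classes in $\mathcal R$, and its side $T/2$ is a multiple of $\Pi$. We have $2\omega_1\not\equiv0\pmod Q$, because $1\le\omega_1\le Q/4$. So the squared cosine in (9) has mean $\frac12$ on this sub-box. Therefore
$$
\sum_{\mathcal R}W\zeta^2\ge2\cdot8^{-n}\Pr(\mathsf A_0),\qquad\sum_{\mathcal R}W\le\Pr(\mathsf A_0)=\gamma\,(PZ)^{-n}.
$$
For sufficiently large $C_0$, it follows that
$$
\sum_{\mathbf r}\min(g,g_h)(m-m_h)^2\ge T^2\gamma\,(8PZ)^{-n}.
$$
Insert this bound and (10) into (2). The ratio $T/L$ depends only on $P$, while $Z\le2^n$ and $q\ge\mu/C_P$. Hence
$$
\Gamma_B\ge c_PL^2\min\{1,\sqrt{\kappa/B}\}.\qquad∎
$$

### Proof of Theorem 4

Let $L=1$, and fix a small $\eta>0$. We work with the unreflected delays.

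**Step 1: Construction.** Choose $J$ so large that $2P(B+1)$ independent uniform *labels* from $\{1,\dots,J\}$ are distinct with probability at least $1-\eta$. Choose $\alpha_1,\dots,\alpha_J\in\mathbb R/\mathbb Z$ so that the differences $\alpha_j-\alpha_{j'}$, over ordered pairs $j\ne j'$, are distinct. Let $0<\eta'\le\eta$ be less than a quarter of the least distance between these differences.

Let $\Phi$ be a Fejér kernel with period $1$ and mean $1$ that has mass at least $1-\eta$ on $[-\eta',\eta']$.

For every set $S$ of $2P$ labels, choose real numbers $\vartheta_{S,j}$, $j\in S$, with sum zero. Choose them so that $1$ and all the $\vartheta_{S,j}$ with $j\ne\max S$ are linearly independent over $\mathbb Q$. For integer coefficients we then have
$$
k+\sum_{S,\,j\in S}k_{S,j}\vartheta_{S,j}=0\iff k=0\text{ and, for each }S,\ k_{S,j}\text{ does not depend on }j.\tag{11}
$$

For a large parameter $\lambda$, define
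$$
\omega_{S,j}=\lambda\vartheta_{S,j}+\frac1{8P},\qquad
R_j(w)=\Phi(\lambda w-\alpha_j)\prod_{S\ni j}\Phi(\omega_{S,j}w),
$$
and
$$
\tilde f_k=\frac1J\sum_{j=1}^J\frac{f_kR_j}{\int f_kR_j}.
$$
We regard each delay as carrying a hidden uniform label $j$. Property 4 is immediate.

Each $R_j$ is a finite sum of exponentials whose coefficients do not depend on $\lambda$. One term is the constant $1$. By (11), the frequencies of all other terms diverge as $\lambda\to\infty$.

By the Riemann–Lebesgue lemma, the normalizers tend to $1$. Likewise, the expectation of any fixed bounded function of finitely many delays tends to its original value. The distribution functions therefore converge pointwise, and hence uniformly, since the limits are continuous. This gives property 1. Using the original optimum invariant estimator also gives $\limsup_\lambda\tilde\rho_b\le\rho_b$.

**Step 2: The K-model.** Given the label $j$, the phases $\lambda w-\alpha_j$ and $\omega_{S,j}w$ modulo $1$ converge in law to independent variables with pdf $\Phi$. This follows by applying the same argument to their Fourier coefficients.

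So, with probability at least $1-5P\eta-o(1)$, the labels of the current block form a set $S$ of size $2P$, and for each sample both $\lambda w-\alpha_j$ and $\omega_{S,j}w$ are within $\eta'$ of an integer. Assume this event.

For two samples in the same direction, $\lambda$ times the observed difference is within $2\eta'$ of $\alpha_j-\alpha_{j'}$ modulo $1$. This identifies both labels. Since $P\ge2$, all labels $j(i,k)$ are recovered, and so is $S$. As $\sum_{j\in S}\omega_{S,j}=\frac14$, the statistic
$$
\sum_{i=1}^P\omega_{S,j(i,1)}(y_{0,i,1}-d)-\sum_{i=1}^P\omega_{S,j(i,2)}(y_{0,i,2}-d)
$$
is within $2P\eta$ of $\delta_0/4$ modulo $1$.

The offset always lies in $[y_{0,1,1}-d-1,\ y_{0,1,1}-d]$. Choose $\hat\delta_0$ in this interval so that $\hat\delta_0/4$ is closest to the statistic modulo $1$. If no valid labels are found, choose the midpoint. The error is at most $16P\eta$ on the event above and at most $1$ otherwise. Thus
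$$
\tilde\rho_{\rm K}\le(16P\eta)^2+5P\eta+o(1).
$$

**Step 3: The M-model.** We treat $b=B$; smaller $b$ are handled identically. Write the observations as $\mathbf G\boldsymbol\theta+\mathbf w$, with $\boldsymbol\theta=(d,\delta_0,\dots,\delta_B)$. Let $\mathbf o$ be the projection of $\mathbf w$ onto the orthogonal complement of the range of $\mathbf G$. The invariant functions are exactly the functions of $\mathbf o$. Below, $\mathrm E$ refers to the original pdfs, so $\rho_B=\mathrm E\operatorname{var}(U_0\mid\mathbf o)$.

Condition on distinct labels $j(l)$ for all samples $l$. The new law of $\mathbf w$ has density $(1+o(1))R(\mathbf w)$ with respect to the original law, where $R=\prod_lR_{j(l)}(w_l)$. Each exponential in $R$ has a frequency vector $\lambda\boldsymbol\xi+\boldsymbol\xi'$ of the form
$$
\xi_l=k_l+\sum_{S\ni j(l)}k_{l,S}\,\vartheta_{S,j(l)},\qquad \xi_l'=\frac1{8P}\sum_{S\ni j(l)}k_{l,S},
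$$
with integer coefficients.

We claim that $\mathbf G^{\rm T}\boldsymbol\xi=0$ forces every $k_{l,S}$ to vanish. Let $S_b$ be the set of labels in block $b$.

- The equation for $\delta_b$ is $\sum_{l\in\text{block }b}\pm\xi_l=0$, with plus signs for forward samples. By (11), $k_{l,S}=0$ in this block unless $S=S_b$. Moreover, $k_{l,S_b}=\pm t_b$ for a single integer $t_b$, with the same signs.
- The equation for $d$ is $\sum_l\xi_l=0$. The sets $S_b$ are distinct, so (11) gives $t_b=-t_b$.

This proves the claim. Terms with $\mathbf G^{\rm T}\boldsymbol\xi=0$ therefore have $\boldsymbol\xi'=0$ and are functions of $\mathbf o$. Let $R^0(\mathbf o)$ be their sum.

For every other term, $|\mathbf G^{\rm T}(\lambda\boldsymbol\xi+\boldsymbol\xi')|\to\infty$. For large $\lambda$, it follows that $R^0$ is the limit of the averages of $R(\mathbf w+\mathbf G\boldsymbol\theta)$ over growing cubes of $\boldsymbol\theta$. Hence $R^0\ge0$.

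Given $\mathbf o$, the original law of $\mathbf w$ has a density on a translate of the range of $\mathbf G$. The Riemann–Lebesgue lemma and bounded convergence give
$$
\mathrm E\,\Big|\mathrm E\big[U_0^s\,(R-R^0)\mid\mathbf o\big]\Big|\to0,\qquad s=0,1,2 .
$$
Consequently, uniformly over invariant $\phi$ with values in $[0,1]$,
$$
\mathrm E[R\,(U_0-\phi)^2]=\mathrm E[R^0(U_0-\phi)^2]+o(1)\ge\mathrm E[R^0\operatorname{var}(U_0\mid\mathbf o)]+o(1).
$$
The last expectation tends to $\rho_B$, because $R^0$ has constant term $1$ and its other frequencies diverge.

The optimum $\phi$ for the new pdfs is a conditional mean of $U_0$, so it takes values in $[0,1]$. Averaging over the labels gives $\liminf_\lambda\tilde\rho_B\ge(1-\eta)\rho_B$. Taking $\eta$ small and then $\lambda$ large proves properties 2 and 3. ∎

### Proof of Corollary 2

Let $f_1=f_2=\psi^2$, where $\psi$ is smooth and compactly supported in $(0,L)$. Denote the variance by $\sigma^2$ and the Fisher information by $I=4\int(\psi')^2$.

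The sample mean estimator gives $\rho_{\rm S}\le\sigma^2/(2P)$. The optimum K-model estimator is unbiased, so the Cramér–Rao inequality gives
$$
\rho_B\ge\rho_{\rm K}\ge\frac1{2PI}>0 .
$$
Take $\psi$ to be a rescaled and normalized smooth truncation of the square root of a Gaussian pdf. As the truncation recedes, $\sigma^2I\to1$. We can therefore arrange that $\rho_B\ge(1-\varepsilon/2)\rho_{\rm S}$.

Now apply Theorem 4 to this pair, with a tolerance sufficiently small compared with $\varepsilon\rho_{\rm S}/L^2$. ∎

## References

[1] A. Guruswamy, R. S. Blum, S. Kishore and M. Bordogna, "Minimax optimum estimators for phase synchronization in IEEE 1588," arXiv:1503.00080, 2015.

[2] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, 1939.

[3] J. Kiefer, "Invariance, minimax sequential estimation, and continuous time processes," *Ann. Math. Statist.*, vol. 28, 1957.

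[4] A. K. Karthik and R. S. Blum, "Estimation theory based robust phase offset estimation in the presence of delay attacks," arXiv:1611.05117, 2016.

[5] A. K. Karthik and R. S. Blum, "Minimax optimum clock skew and offset estimators for IEEE 1588," arXiv:1806.09009, 2018.

[6] A. K. Karthik and R. S. Blum, "Robust clock skew and offset estimation for IEEE 1588 in the presence of unexpected deterministic path delay asymmetries," arXiv:2002.10858, 2020.

[7] A. M. Kagan, T. Yu, A. Barron and M. Madiman, "Contribution to the theory of Pitman estimators," arXiv:1302.3238, 2013.

[8] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[9] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, 2009.

[10] J. Chen and Y. Wu, "Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070, 2026.

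[11] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, vol. 36, 1965.

[12] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, 1973.

[13] B. Alpern and F. B. Schneider, "Key exchange using 'keyless cryptography'," *Inform. Process. Lett.*, vol. 16, 1983.

[14] S. Halevi, Y. Ishai, E. Kushilevitz and T. Rabin, "Additive randomized encodings and their applications," in *Proc. CRYPTO*, 2023.

[15] N. Bitansky, S. Erabelli, R. Garg and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint Archive, Paper 2025/1442.
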